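# Which Name-Blind Assumptions Make Graph Invariance Learnable Without Environment Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant graph learning looks for a subgraph $G_c$ whose relation to the label is the same in all environments. From pooled data this is impossible without an assumption, and existing methods each bring their own. We determine exactly which assumptions work within a broad class. Our graphs consist of visible slots filled with discrete motifs. The conditional $P(Y\mid G_c)$ is fixed, the marginal of $G_c$ may shift, and any finite number of environments is allowed. An assumption is any constraint on single environments that is unaffected by renaming motifs.

We prove that such an assumption identifies $G_c$, stably under small misspecification, if and only if a forecasting condition holds on a neighbourhood of it. The predictor on $G_c$ must beat every predictor on each rival subgraph, by a uniform margin, in a zero-sum game that sees only the label and the two predictions. The best margin equals the total variation distance between the competing sets of pooled distributions. Consequently one procedure, with payoffs chosen for the assumption, learns under every such stable assumption with an explicit sample bound. It neither generates nor infers environments. We also show that variation sufficiency and variation consistency do not suffice on two-piece graphs, even when the spurious piece is known to be the stronger one.

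## 1 Introduction

A graph classifier can fail in a new environment because it relies on a subgraph whose correlation with the label has changed. The invariance principle [3, 4] recommends predicting from a subgraph $G_c$ for which $P(Y\mid G_c)$ does not change. Graph datasets seldom record environments, so many methods generate or infer them from the pooled sample [1, 7, 8].

Lin et al. [2] showed that pooled data do not determine the invariant features in general. Chen et al. [1] therefore asked for minimal assumptions under which they do. They proposed *variation sufficiency* and *variation consistency*, together with an algorithm, GALA. Other methods rest on other assumptions, some of them contradictory [5, 6, 10]. Each guarantee concerns one assumption and one algorithm, which leaves the underlying question open:

> *Which assumptions make the invariant subgraph learnable from pooled data, and what must a learner do to exploit them?*

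We answer this for all assumptions that constrain each environment separately and do not refer to the identities of motifs. Such an assumption may involve conditional independences, entropies, accuracies or ranks, in any combination, and it need not be convex. We take the slots of the graph to be visible, allow any finite number of environments, and let the marginal of $G_c$ shift.

The main step is a reduction. A hidden environment can serve as the shared key of a secure-computation protocol run by the slots. Each environment is then merely a renamed copy of an admissible one, yet their mixture reveals only the label and the predictions of two competing subgraphs. Any assumption that works must therefore work through these three quantities. We call a test based on them a *duel*.

In this setting, our contributions are as follows.

- **A necessary and sufficient condition.** The distance between competing explanations of pooled data equals the best margin of a duel (Theorem 4.2). An assumption is stably identifiable exactly when duels have positive margin on a neighbourhood of it. Adding variation sufficiency does not change this (Theorem 4.4).
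- **A complete learner.** Suppose any method identifies $G_c$ from infinite data on a neighbourhood of the assumption. Then a tournament among ordinary fitted predictors identifies it from finite data. The sample bound does not depend on the spurious motifs or on the number of environments (Theorem 4.5). For finitely specified assumptions, linear programming decides identifiability and finds the payoffs (Proposition 4.3).
- **Consequences for existing approaches.** The two conditions of [1] do not suffice (Proposition 3.1). For convex assumptions on the strengths of two conditionally independent pieces, empirical risk minimization (ERM) with a suitable loss succeeds whenever a corruption-tolerant learner exists (Proposition 5.1). In general, however, scoring the pieces separately is not enough (Proposition 5.2).

## 2 Background and Preliminaries

**OOD generalization on graphs.** The label $Y$ lies in $[K]$, with $K\ge2$, and $\Delta$ is the simplex of distributions on $[K]$. A graph is assembled from $k$ slots. Slot $i$ holds a motif $X_i$ from a countably infinite set $\mathcal N$, and the learner can read $X=(X_1,\dots,X_k)$ from the graph.

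The invariant subgraph is $G_c=X_I$ for an unknown member $I$ of a known family $\mathcal I$ of nonempty subsets of $[k]$. Candidates may overlap or be nested. Taking all subsets of one size corresponds to the size constraint in [1, 5].

An *environment* is a finitely supported law $\mu$ of $(Y,X)$. The *forecast* of $I$ in $\mu$ is
$$p^I_\mu(x_I)=\mu(Y=\cdot\mid X_I=x_I)\in\Delta .$$
A *renaming* of $\mu$ applies, in each slot separately, an injection from the motifs that occur there into $\mathcal N$.

**Definition 2.1 (Name-blind assumption).** An *assumption* is a collection $R=(R_I)_{I\in\mathcal I}$ of nonempty sets of environments, each closed under renaming. An *$I$-family* is a finite list of environments $\mu_e\in R_I$, with positive weights $w_e$ summing to one, such that a single function $p$ agrees with every $p^I_{\mu_e}$ wherever the latter is defined. Its *pooled law* is $\sum_e w_e\mu_e$. We write $\mathcal P_I(R)$ for the set of these pooled laws.

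Thus $R_I$ lists the environments allowed when $I$ is invariant. Examples are the FIIF condition $Y\perp X_{I^c}\mid X_I$, the independence $X_I\perp X_{I^c}\mid Y$ of the PIIF model, and the entropy comparisons of [1, 5, 6].

**Definition 2.2 (Identifiability).** $R$ is *identifiable* if the sets $\mathcal P_I(R)$ are pairwise disjoint. The *separation* of $I\ne J$ is
$$D_{IJ}(R)=\inf\{\mathrm{TV}(P,P'):P\in\mathcal P_I(R),\ P'\in\mathcal P_J(R)\}.$$
Let $R^\varepsilon_I$ consist of the environments within total variation distance $\varepsilon$ of a member of $R_I$. Then $R^\varepsilon$ is again an assumption. We call $R$ *stably identifiable* if $R^\varepsilon$ is identifiable for some $\varepsilon>0$.

Identifiability is necessary for every learner that sees only pooled data, including those that build artificial environments. A learner given the pooled law can tolerate corruption of size below $\frac12\min D_{IJ}$, and no learner can tolerate more than this amount.

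We use three further terms.

- An $I$-family is *variation sufficient* if, for every $j\notin I$ and every motif $x$ occurring in slot $j$, the conditional $\mu_e(Y\mid X_j=x)$ differs between two environments. This is Assumption 3.3 of [1], applied to each slot.
- It is *fixed-law* if the whole law of $(Y,X_I)$ is common to its environments, as in the causal model of [1, 5].
- A *mirror assumption* has $k=2$ and candidates $\{1\},\{2\}$, with $R_2$ obtained from $R_1$ by exchanging the slots. We then also write $C$ for the invariant piece and $S$ for the other.

**Invariant learning without environment labels.** The closest works are [1] and [2]. Lin et al. [2] give necessary and sufficient conditions for their own method to succeed when auxiliary variables are supplied, and Tan et al. [9] learn such variables from the inputs. CIGA [5] and DisC [6] assume opposite orders of $H(C\mid Y)$ and $H(S\mid Y)$. Qiu et al. [10] assume that $G_c$ screens the label off from the rest of the graph. Zhou et al. [11] study computational limits when environments are observed. None of these works characterizes the assumptions under which some learner succeeds.

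**Borrowed tools.** Separating convex sets of laws by a bounded test is classical, as is comparing experiments through decision problems [12, 13]. The result closest in form to Theorem 4.2 is that of Gensbittel, Pęski and Renault [14], who compare two given information structures through zero-sum games. Our masking lemma is a private simultaneous messages protocol in the sense of Feige, Kilian and Naor [15], built from a shifted, secret-shared truth table as in [16]. Tournaments of tests are standard in density estimation [17]. The new steps are the reduction of pooled invariant learning to two forecasts and the passage from bare identifiability to a uniform margin.

## 3 Pitfalls of Assumptions on Hidden Environments

All proofs are in Appendix B.

### 3.1 Pitfalls of variation consistency

In the two-piece environment $(\alpha,\beta)$ of [1], $Y$ is a uniform sign. The pieces $C$ and $S$ are copies of $Y$, flipped independently with probabilities $\alpha$ and $\beta$. Variation consistency requires $H(C\mid Y)\neq H(S\mid Y)$ in each environment.

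This condition does not exclude the counterexample of [2]. Take equal weights on $(0.25,0.1)$ and $(0.25,0.2)$ with slot 1 invariant. Compare this with equal weights on $(0.15,0.2)$ and $(0.15,0.3)$ with slot 2 invariant. Both families are variation sufficient and variation consistent, and their pooled laws coincide.

One might hope to repair the condition by announcing which piece is stronger. That works in only one direction.

**Proposition 3.1.** Let $R$ be the mirror assumption generated by renaming a set $T$ of two-piece environments.

(a) If $|1-2\beta|<|1-2\alpha|$ throughout $T$, then the piece with the higher pooled Bayes accuracy is always the invariant one.

(b) If $|1-2\beta|>|1-2\alpha|$ for some member of $T$, then a $1$-family and a $2$-family have the same pooled law. Both are fixed-law and variation sufficient, and both consist of two environments with $H(S\mid Y)<H(C\mid Y)$. Every classifier has error at least $1/2$ in a test environment of one of them in which only $\beta$ has changed.

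Hence no algorithm covers both cases in Table 1 of [1] on the strength of the two conditions alone. Theorem 4.1 of that paper has a further hypothesis on the data split, and its two-piece experiments select models on a shifted validation set.

### 3.2 Pitfalls of structural assumptions

A richer assumption might seem to leave more traces in the pooled law. The next theorem shows that, in the worst case, very few survive.

Fix $I\ne J$. An *$I$-transcript* is a finite mixture of laws of
$$\big(Y,\ p^I_\mu(X_I),\ h(X_J)\big),\qquad (Y,X)\sim\mu\in R_I,\quad h:\mathcal N^J\to\Delta .$$
A *$J$-transcript* is a finite mixture of laws of
$$\big(Y,\ g(X_I),\ p^J_\mu(X_J)\big),\qquad (Y,X)\sim\mu\in R_J,\quad g:\mathcal N^I\to\Delta .$$
In both cases the invariant subgraph reports its true forecast, and its rival reports anything it can compute.

**Theorem 3.2 (Only forecasts survive pooling).** Let $R$ be an assumption.

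(a) For all $P\in\mathcal P_I(R)$ and $P'\in\mathcal P_J(R)$, there are an $I$-transcript $\Pi$ and a $J$-transcript $\Pi'$ with $\mathrm{TV}(\Pi,\Pi')\le\mathrm{TV}(P,P')$.

(b) For every $I$-transcript $\Pi$ and $J$-transcript $\Pi'$, there are $P\in\mathcal P_I(R)$ and $P'\in\mathcal P_J(R)$ with $\mathrm{TV}(P,P')=\mathrm{TV}(\Pi,\Pi')$.

Part (b) is the substantial direction. Renamings act on one slot at a time. They must preserve a common joint predictor on $I$ while erasing all other structure, even when $I$ and $J$ overlap.

**Corollary 3.3.** A mirror assumption is not identifiable if it admits even one environment in which $C\perp S\mid Y$ and $S$ Blackwell-dominates $C$. The latter means that some randomized function of $S$ has the same law given $Y$ as $C$.

## 4 Learning Invariant Subgraphs with Duels

### 4.1 Duels

**Definition 4.1.** A *duel* is a function $\psi:[K]\times\Delta\times\Delta\to\mathbb R$ with $\sup\psi-\inf\psi\le2$. It has *margin* $\gamma$ for $(I,J)$ under $R$ if
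$$\mathbb E_\mu\,\psi\big(Y,p^I_\mu(X_I),h(X_J)\big)\ge\gamma\qquad\text{for all }\mu\in R_I\text{ and all }h,\tag{1}$$
$$\mathbb E_\mu\,\psi\big(Y,g(X_I),p^J_\mu(X_J)\big)\le-\gamma\qquad\text{for all }\mu\in R_J\text{ and all }g.\tag{2}$$

Here $\psi$ is the payment from $J$ to $I$ once the label is revealed. The invariant subgraph must win by forecasting truthfully, whatever its rival does. Comparing risks under a loss $\ell$ is the special case $\psi(y,a,b)=\ell(y,b)-\ell(y,a)$. Conditions (1) and (2) concern one environment at a time, with no reference to families or pooling.

**Theorem 4.2 (Duality).** For every assumption $R$ and all $I\neq J$, the largest margin of a duel for $(I,J)$ is attained and equals $D_{IJ}(R)$.

### 4.2 Implementation

Fix a duel for each pair, with the convention $\psi_{JI}(y,b,a)=-\psi_{IJ}(y,a,b)$.

> **Algorithm 1: Tournament of duels**
>
> 1. Split the pooled sample into two parts.
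> 2. On the first part, fit a predictor $f_I:\mathcal N^I\to\Delta$ for each candidate $I$.
> 3. On the second part, declare that $I$ beats $J$ if the average of $\psi_{IJ}(Y,f_I(X_I),f_J(X_J))$ is positive.
> 4. Return the candidate that beats all others, if there is one, with its predictor.

The assumption enters only through the payoffs. When it is given by finitely many examples, they can be computed.

**Proposition 4.3.** Suppose each $R_I$ consists of the renamings of finitely many environments. Then each $D_{IJ}(R)$, together with an optimal duel, is given by a linear program of size polynomial in their probability tables. Moreover, identifiability, stable identifiability and positivity of all $D_{IJ}(R)$ are equivalent.

### 4.3 Theoretical analysis

For a general assumption, disjoint sets of pooled laws can be arbitrarily close, and a duel can be discontinuous. Our main theorems show that stability removes both obstacles.

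**Theorem 4.4 (Characterization).** For an assumption $R$ as in Definition 2.1, the following are equivalent.

(i) $R$ is stably identifiable.

(ii) For some $\varepsilon>0$, the pooled law determines $I$ among the variation sufficient families of $R^\varepsilon$.

(iii) For some $\varepsilon>0$, every pair of candidates has a duel with positive margin under $R^\varepsilon$.

More precisely, if the property in (ii) holds for $R^{2\varepsilon}$ with $0<\varepsilon\le1$, then every pair has a duel with margin $\varepsilon^3/(8K^2)$ under $R^\varepsilon$.

The margin does not depend on the number of slots, motifs or environments.

**Theorem 4.5 (Completeness of the tournament).** Suppose the duels have margin $\gamma>0$ under $R^\varepsilon$, with $0<\varepsilon\le1$. Let the data be drawn independently from the pooled law $P$ of an $I$-family of $R$ with invariant predictor $p$. If
$$\mathbb E_P\|f_I(X_I)-p(X_I)\|_1\le\varepsilon\gamma/2$$
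and the second part has at least $8\gamma^{-2}\log(|\mathcal I|/\delta)$ graphs, then Algorithm 1 returns $I$ with probability at least $1-\delta$. Nothing is required of the other predictors.

In particular, suppose $R^{2\varepsilon}$ is identifiable and $X_I$ takes at most $V$ values under $P$. With optimal duels for $R^\varepsilon$ and empirical frequencies as predictors, it suffices to have
$$O\!\left(K^4\varepsilon^{-8}\big(KV+\log(|\mathcal I|/\delta)\big)\right)\ \text{graphs}.$$

Thus, within our model, generating or inferring environments never enlarges the class of assumptions under which the invariant subgraph can be stably identified.

## 5 Case Studies

### 5.1 When ERM is enough

Call the law of $(Y,p^{\{i\}}_\mu(X_i))$ the *strength* of piece $i$. Accuracy, $H(Y\mid X_i)$ and every other Bayes risk are affine functions of the strength. Comparisons between such quantities therefore define convex sets of pairs of strengths.

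**Proposition 5.1.** Fix the label distribution and a convex set $\mathcal S$ of pairs of strengths. Let $R$ be the mirror assumption that $C\perp S\mid Y$ and the strengths of $(C,S)$ lie in $\mathcal S$. Let $D^\circ\ge D_{12}(R)$ be the separation computed over fixed-law families only.

There is a loss $\ell:[K]\times\Delta\to[0,1]$ such that, in every family of $R$, the optimal pooled $\ell$-risk from $S$ exceeds that from $C$ by at least $D^\circ/2$.

So for these assumptions, even in the fixed-law model of [1], any identification guarantee that tolerates corruption of the pooled law is matched by choosing the piece of lower risk.

### 5.2 When a duel is needed

Let $Y$ be uniform on $\mathbb Z_3$. In environment $(i,s,t)$, the piece $C$ reports whether $Y=i$, and $S$ reports whether $Y=i+1$. The reports are erased independently with probabilities $s$ and $t$. Let $R$ be the mirror assumption generated by the six environments with $i\in\mathbb Z_3$ and $(s,t)\in\{(0.1,0),(0,0.1)\}$.

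**Proposition 5.2.** This assumption is stably identifiable, with $D_{12}(R)\ge1/15$. No rule that sees only the pooled laws of $(Y,X_1)$ and $(Y,X_2)$ identifies the invariant piece.

Three of these environments have $H(S\mid Y)<H(C\mid Y)$, and three have the reverse. A single learner for both orders, as sought in [1], therefore exists here, although it does not for two-piece graphs.

### 5.3 When the slots are hidden

Let $k=2$, with slot 1 invariant. Suppose now that the learner sees only the pooled law of $(Y,F(X))$ for an unknown injection $F$, as in [2]. It must output $p(X_1)$ at each observed graph. Define
$$H_a=\operatorname{conv}\{\mu(Y=\cdot\mid X=x):\ \mu\in R_1,\ \mu(X=x)>0,\ p^{\{1\}}_\mu(x_1)=a\}.$$

**Proposition 5.3.** This task is solvable if and only if the sets $H_a$ are pairwise disjoint. In that case the invariant predictor is a fixed function of the pooled Bayes posterior. If every $a\in\Delta$ occurs as a forecast of slot 1 in $R_1$, the condition is equivalent to $Y\perp S\mid C$ throughout $R_1$.

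Without visible slots, a name-blind assumption can thus justify nothing beyond post-processing the population ERM solution.

## 6 Conclusions

We characterized the per-environment, name-blind assumptions that stably identify an invariant subgraph among visible candidates, when its marginal may shift and the number of environments is unrestricted. They are those under which it wins a duel against each rival throughout a neighbourhood of the assumption. A tournament of ordinary predictors learns under all of them. A guarantee beyond this class must use information that our model excludes.

## Appendix A. Limitations and Future Directions

Definition 2.1 excludes assumptions about the shapes of motifs, the complexity of the invariant predictor, and the number of environments. It also excludes relations between environments, such as a common sign of the spurious correlation. Variation sufficiency is the one such relation that we treat.

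The construction in Theorem 3.2(b) uses very many motifs and environments, and it shifts the marginal of $G_c$. The guarantees for duels apply to fixed-law families as a special case, but the general converse is not claimed for them. In particular, Corollary 3.3 does not contradict [5]. Propositions 3.1 and 5.1 do hold in the fixed-law model.

Algorithm 1 enumerates the candidates, so it may be slow when there are many. For infinite assumptions we prove that the duels exist but give no general way to compute them.

## Appendix B. Proofs for Theorems and Propositions

All measures below have finite support. We use two standard facts.

**Minimax theorem [18].** Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $B$ be a nonempty convex set. If $\Phi:A\times B\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_A\inf_B\Phi=\inf_B\max_A\Phi$.

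**Continuity of forecasts.** For laws $\mu,\mu'$ of $(Y,X_I)$, with $p^I_{\mu'}$ extended arbitrarily outside its domain,
$$\mathbb E_\mu\|p^I_{\mu'}(X_I)-p^I_\mu(X_I)\|_1\le4\,\mathrm{TV}(\mu,\mu').\tag{3}$$
To see this, sum absolute values in the identity
$$\mu(x)p^I_{\mu'}(x)_y-\mu(y,x)=(\mu(x)-\mu'(x))\,p^I_{\mu'}(x)_y+\mu'(y,x)-\mu(y,x).$$

### B.1 Proof of Proposition 3.1

(a) One decision rule on $C$ is optimal in every environment of a family. The pooled Bayes accuracy of $C$ is therefore $\sum_ew_e\max(\alpha_e,1-\alpha_e)$. That of $S$ is at most $\sum_ew_e\max(\beta_e,1-\beta_e)$, which is smaller.

(b) The environment $(\alpha,1-\beta)$ is a renaming of $(\alpha,\beta)$, and $\alpha$ lies strictly between $\beta$ and $1-\beta$. Suitable positive weights therefore pool these two environments into $(\alpha,\alpha)$. This law is unchanged by exchanging the slots, so the mirror family has the same pooled law. Both families are fixed-law. They are variation sufficient because $\beta\ne1/2$, and the entropy inequality is the hypothesis.

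For each family take the test environment $(\alpha,1-\alpha)$. The law of $(Y,X)$ in one of these is the law of $(-Y,X)$ in the other. The two error probabilities of any classifier sum to one. ∎

### B.2 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma B.1 (Masking).** Fix a nonempty finite set $I$ and integers $N,L\ge1$. There are finite sets $M_i$ and a map $\mathrm{Dec}_I:\prod_{i\in I}M_i\to\mathbb Z_L$ with the following property. For every $f:\mathbb Z_N^I\to\mathbb Z_L$, there is a random tuple of injections $\sigma_i:\mathbb Z_N\to M_i$ such that, for each $x$, the tuple $(\sigma_i(x_i))_{i\in I}$ is uniform on $\mathrm{Dec}_I^{-1}(f(x))$.

Note that the decoder does not depend on $f$.

*Proof.* An element of $M_i$ is a pair $(z_i,t_i)$, where $z_i\in\mathbb Z_N$ and $t_i:\mathbb Z_N^{I\setminus\{i\}}\to\mathbb Z_L$. Put
$$\mathrm{Dec}_I\big((z_i,t_i)_{i\in I}\big)=\sum_{i\in I}t_i(z_{-i}).$$

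Draw $u\in\mathbb Z_N^I$ uniformly. Given $u$, independently for each $v\in\mathbb Z_N^I$, draw shares $(r_i(v))_{i\in I}\in\mathbb Z_L^I$ uniformly subject to $\sum_ir_i(v)=f(v-u)$. Define $\sigma_i(x_i)=(z_i,t_i)$, where $z_i=x_i+u_i$ and $t_i$ lists the shares $r_i(v)$ with $v_i=z_i$. The first component makes $\sigma_i$ injective.

Fix $x$. Then $z=x+u$ is uniform, and we condition on it. All shares at $v=z$ are listed, and they are uniform subject to having sum $f(x)$. At every $v\ne z$ at least one share is unlisted, so the listed shares are independent and uniform. Different $v$ are independent. This is the uniform law on $\mathrm{Dec}_I^{-1}(f(x))$. ∎

*Proof of Theorem 3.2(a).* Let $p$ and $q$ be the invariant predictors of families with pooled laws $P$ and $P'$, extended to all motifs. Apply the map $(y,x)\mapsto(y,p(x_I),q(x_J))$ to both laws. The image of $P$ is an $I$-transcript with $h=q$, and the image of $P'$ is a $J$-transcript with $g=p$. A common map cannot increase total variation.

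*Proof of Theorem 3.2(b).* Write
$$\Pi=\sum_ew_e\,\mathrm{Law}_{\mu_e}\big(Y,p_e(X_I),h_e(X_J)\big),\qquad p_e=p^I_{\mu_e},$$
and represent $\Pi'$ similarly. Identify the finite set of all forecasts occurring in $\Pi$ or $\Pi'$ with $\mathbb Z_L$. After renaming, every environment in either representation has its motifs in $\mathbb Z_N$, for one $N$. Outside the supports, give the forecast functions arbitrary values in $\mathbb Z_L$.

For each $e$, draw three independent objects:

- injections $\sigma^I$ from Lemma B.1 for $p_e$;
- injections $\sigma^J$ from Lemma B.1 for $h_e$;
- a uniform $v\in\mathbb Z_N^k$.

Call the outcome $\omega$. Rename slot $i$ by
$$x_i\mapsto\big(x_i+v_i,\ \sigma^I_i(x_i),\ \sigma^J_i(x_i)\big),\tag{4}$$
omitting the second entry if $i\notin I$ and the third if $i\notin J$. The finitely many possible names are embedded in $\mathcal N$ once and for all. The renamed environment $\mu_{e,\omega}$ lies in $R_I$. Give it weight $w_e\Pr(\omega\mid e)$, discarding outcomes of probability zero.

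Since (4) is injective, the forecast of $I$ in $\mu_{e,\omega}$ at the image of $x_I$ is $p_e(x_I)$. This equals $\mathrm{Dec}_I$ applied to the $\sigma^I$-entries of the new names. That function depends on neither $e$ nor $\omega$, so we have an $I$-family.

Condition on $(e,y,x)$, and put $a=p_e(x_I)$ and $b=h_e(x_J)$. The new names then have the law
$$\kappa(\cdot\mid a,b)=\mathrm{Unif}(\mathbb Z_N^k)\otimes\mathrm{Unif}(\mathrm{Dec}_I^{-1}(a))\otimes\mathrm{Unif}(\mathrm{Dec}_J^{-1}(b)).\tag{5}$$
Hence the pooled law $P$ is obtained by drawing $(y,a,b)\sim\Pi$ and then drawing the graph from $\kappa(\cdot\mid a,b)$.

Apply the same construction to $\Pi'$, masking the arbitrary predictors on $I$ and the true forecasts on $J$. This gives a $J$-family with invariant predictor $\mathrm{Dec}_J$. Its pooled law $P'$ comes from $\Pi'$ through the same kernel $\kappa$. Since $(a,b)$ can be decoded from the graph, $\mathrm{TV}(P,P')=\mathrm{TV}(\Pi,\Pi')$. ∎

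*Proof of Corollary 3.3.* Let the rival simulate $C$ from $S$ and report the forecast of the simulated piece. This randomized strategy is a finite mixture of deterministic ones. The two forecasts are independent and identically distributed given $Y$, so the resulting $1$-transcript is unchanged by exchanging them. It is therefore also a $2$-transcript, and Theorem 3.2(b) gives equal pooled laws. ∎

### B.3 Proof of Theorem 4.2

By Theorem 3.2, $D_{IJ}(R)$ is the infimum of $\mathrm{TV}(\Pi,\Pi')$ over the convex set of pairs consisting of an $I$-transcript and a $J$-transcript. A duel with margin $\gamma$ satisfies
$$2\gamma\le\mathbb E_\Pi\psi-\mathbb E_{\Pi'}\psi\le2\,\mathrm{TV}(\Pi,\Pi')$$
for each pair. Hence $\gamma\le D_{IJ}(R)$.

Conversely, the functions $\varphi:[K]\times\Delta^2\to[-1,1]$ form a compact convex set in the product topology. The payoff $\frac12(\mathbb E_\Pi\varphi-\mathbb E_{\Pi'}\varphi)$ is continuous in $\varphi$ because transcripts have finite support. Its maximum over $\varphi$ is $\mathrm{TV}(\Pi,\Pi')$. The minimax theorem gives a single $\varphi$ with
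$$\inf_\Pi\mathbb E_\Pi\varphi-\sup_{\Pi'}\mathbb E_{\Pi'}\varphi=2D_{IJ}(R).$$
Subtracting the midpoint of this infimum and supremum from $\varphi$ gives a duel with margin $D_{IJ}(R)$. ∎

### B.4 Proof of Proposition 4.3

Let $\Lambda_I$ be the finite set of forecasts of $I$ that occur in $R_I$, and define $\Lambda_J$ likewise. Restrict a duel to $[K]\times\Lambda_I\times\Lambda_J$, then extend it by rounding each forecast to a nearest point of its set. This does not reduce the margin, because truthful forecasts are unchanged and a rounded strategy is still a strategy. It is therefore enough to optimize over finite tables.

For a generating environment $\mu\in R_I$, condition (1) says that there are numbers $t_{\mu,z}$, indexed by the values $z$ of $X_J$, such that
$$\sum_zt_{\mu,z}\ge\gamma,\qquad t_{\mu,z}\le\sum_{y,\ x:\,x_J=z}\mu(y,x)\,\psi(y,p^I_\mu(x_I),b)\quad\text{for all }b\in\Lambda_J.$$
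Condition (2) is analogous, and the range constraint is $c\le\psi\le c+2$ for a variable $c$. Maximizing $\gamma$ is the required linear program.

Rounding maps each of the two sets of transcripts onto a polytope contained in it, without increasing total variation. Their distance is therefore attained. If $D_{IJ}(R)=0$, Theorem 3.2(b) shows that $R$ is not identifiable.

Suppose instead that the table has margin $\gamma>0$. Let $\rho>0$ bound from below the $\ell_1$-distances between distinct points within $\Lambda_I$ and within $\Lambda_J$. Take $\mu'$ within $\varepsilon$ of $\mu\in R_I$. By (3) and Markov's inequality, $p^I_{\mu'}$ rounds to $p^I_\mu$ except with $\mu$-probability at most $8\varepsilon/\rho$. The same argument applies to $J$.

The margin under $R^\varepsilon$ is thus at least $\gamma-2\varepsilon-16\varepsilon/\rho$, which is positive for small $\varepsilon$. So positivity of all separations implies stable identifiability, which implies identifiability. ∎

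### B.5 Proof of Theorem 4.4

Theorem 4.2 gives (iii)⇒(i), and (i)⇒(ii) is immediate. It remains to prove the quantitative claim. Put
$$d=\frac{\varepsilon^3}{8K^2},\qquad\theta=\frac\varepsilon2,\qquad Q=\frac K\theta,$$
and suppose $D_{IJ}(R^\varepsilon)<d$. We construct a variation sufficient $I$-family and $J$-family of $R^{2\varepsilon}$ with equal pooled laws. By Theorem 4.2, this proves the claim.

Exchanging $I$ and $J$ if necessary, assume $I\not\subseteq J$. By Theorem 3.2(a), there are an $I$-transcript $\Pi$ and a $J$-transcript $\Pi'$ of $R^\varepsilon$ at distance less than $d$. Below, $|\cdot|$ denotes total mass.

**Step 1: move forecasts away from the boundary.** In every environment involved, replace the label by a uniform one with probability $\theta$. True forecasts change by the map $a\mapsto(1-\theta)a+\theta\mathbf 1/K$. Apply the same map to the rivals' forecasts.

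Both transcripts pass through the same Markov kernel, so their distance stays below $d$. We keep the names $\Pi,\Pi'$. They are now transcripts of $R^{\varepsilon+\theta}$, and all their forecasts have entries at least $1/Q$.

**Step 2: make the transcripts equal.** The *cell* of a forecast pair $(a,b)$ is $a$ if $J\not\subseteq I$, and $(a,b)$ if $J\subseteq I$. Call a measure on triples $(y,a,b)$

- *$I$-calibrated* if its vector of label masses on each cell is proportional to $a$;
- *$J$-calibrated* if its vector of label masses at each $b$ is proportional to $b$.

Both properties are preserved by addition.

Let $\mathcal F$ be the set of pairs $(a,b)$ charged by $\Pi$ or $\Pi'$. Choose a measure $\rho_0$ on $[K]\times\mathcal F$ that strictly exceeds $(\Pi'-\Pi)_+$ at every point and has $|\rho_0|\le d$.

In each cell, let $v$ be the label vector of $\rho_0$. Add the nonnegative label vector $Q|v|a-v$ at one pair of $\mathcal F$ in that cell. The result $\rho_1$ is $I$-calibrated, and $|\rho_1|\le Qd$.

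The measure $\rho_1'=\Pi+\rho_1-\Pi'$ is strictly positive on $[K]\times\mathcal F$ and has mass $|\rho_1|$. For each $b$ occurring in $\mathcal F$, let $v$ be its label vector at $b$, and put $u=Q|v|b-v$. Every entry of $u$ is positive, since $Q|v|b_y\ge|v|>v_y$.

Let $\tau$ place the label vector $u$ at the pair $(u/|u|,\,b)$, for each such $b$. Then $\tau$ is $I$-calibrated and $\rho_1'+\tau$ is $J$-calibrated. Set
$$\nu_I=\rho_1+\tau,\qquad\nu_J=\rho_1'+\tau,\qquad\Gamma=\Pi+\nu_I=\Pi'+\nu_J .$$
The measure $\nu_I$ is $I$-calibrated and $\nu_J$ is $J$-calibrated. They have the same mass $m\le Q^2d=\varepsilon/2$. Both charge every label at every pair charged by $\Gamma$.

**Step 3: realize the corrections by graphs.** We use fresh motifs, meaning ones that occur in none of the environments so far. Map an atom $(y,a,b)$ of $\nu_I$ to a graph with label $y$ as follows. Each slot in $I$ holds a fresh motif that encodes the cell of $(a,b)$. Each other slot holds a fresh motif that encodes $(b,y)$. Call the image measure $\tilde\nu_I$.

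By $I$-calibration, the forecast of $X_I$ on such a graph is $a$. Also $X_J$ determines $b$: either $J$ contains a slot outside $I$, or the cell records $b$.

Replace each environment $\mu_e$ in the representation of $\Pi$ by $(\mu_e+\tilde\nu_I)/(1+m)$, and let its rival report $b$ on the new graphs. Forecasts on the old graphs do not change. The new environments lie in $R_I^{\varepsilon+\theta+m}\subseteq R_I^{2\varepsilon}$, and their transcript is $\Gamma/(1+m)$.

Do the same for $\nu_J$ and $\Pi'$, encoding $b$ in the slots of $J$ and $(a,y)$ in the others. Since $I\not\subseteq J$, the subgraph $X_I$ determines $a$. Thus $\Gamma/(1+m)$ is also a $J$-transcript of $R^{2\varepsilon}$. The construction in Theorem 3.2(b) now gives two families with equal pooled laws.

**Step 4: check variation sufficiency.** Take $j\notin I$ and a motif $z$ that occurs in slot $j$ of the masked $I$-family. By (5), the law of that slot given $(e,y,x)$ depends only on $b$. Choose $b$, charged by $\Gamma$, under which $z$ has positive probability.

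For each label $y$, the measure $\nu_I$ has an atom with label $y$ and second forecast $b$. Some outcome $\omega$ therefore renames the fresh motif $(b,y)$ in slot $j$ to $z$. In the corresponding environment, $X_j=z$ has positive probability and forces $Y=y$. Two different labels give two different conditionals.

For the $J$-family, repeat the argument with $j\notin J$ and the motifs $(a,y)$. ∎

### B.6 Proof of Theorem 4.5

Write $\psi=\psi_{IJ}$. We first show that, for $\mu\in R_I$ and arbitrary $g,h$,
$$\mathbb E_\mu\psi(Y,g(X_I),h(X_J))\ge\gamma-\varepsilon^{-1}\,\mathbb E_\mu\|g(X_I)-p^I_\mu(X_I)\|_1.\tag{6}$$

Denote the last expectation by $2t$. Define $\mu_g$ by drawing $X_I$ from $\mu$, then $Y$ from $g(X_I)$, and then the other slots from $\mu(\cdot\mid X_I,Y)$. Use fixed motifs when this conditional is undefined. Then $\mathrm{TV}(\mu,\mu_g)=t$, and $g$ is the true forecast of $I$ in $\mu_g$.

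If $t\le\varepsilon$, then $\mu_g\in R_I^\varepsilon$, so the left side of (6) is at least $\gamma-2t$. If $t>\varepsilon$, it is at least $\inf\psi\ge\sup\psi-2\ge\gamma-2$. In both cases it is at least $\gamma-2t/\varepsilon$, which proves (6).

Condition on the first part of the sample, and average (6) over the family with $g=f_I$ and $h=f_J$. The expected payoff against each rival is at least $\gamma/2$. By Hoeffding's inequality, its average over $n$ fresh graphs is nonpositive with probability at most $e^{-n\gamma^2/8}$. A union bound shows that $I$ beats all rivals with probability at least $1-\delta$. In that event no other candidate beats $I$.

For the last claim, Theorem 4.4 gives $\gamma\ge\varepsilon^3/(8K^2)$. By Cauchy–Schwarz and the bounded differences inequality, the empirical law of $n$ samples of $(Y,X_I)$ has $\ell_1$-error at most
$$\sqrt{KV/n}+\sqrt{2\log(1/\delta)/n}$$
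with probability at least $1-\delta$. By (3), the required accuracy of $f_I$ follows from $O((KV+\log(1/\delta))/(\varepsilon\gamma)^2)$ samples. Use $\delta/2$ in each stage. ∎

### B.7 Proof of Proposition 5.1

For a $1$-transcript of $(Y,a,b)$, let $A$ and $B$ be the laws of $(Y,a)$ and $(Y,b)$. Let $\lambda$ be the infimum of $\mathrm{TV}(A,B)$ over these transcripts. As in B.3, the minimax theorem gives $\ell:[K]\times\Delta\to[0,1]$ with $\mathbb E_B\ell-\mathbb E_A\ell\ge\lambda$ for all of them. In any family, every predictor on $S$ therefore has pooled risk at least $\lambda$ above that of the invariant predictor. It remains to prove $D^\circ\le2\lambda$.

Fix a transcript with components $(w_e,\mu_e,h_e)$. Given $Y$, make two independent draws $(e,x)$ and $(e',x')$, each by choosing an index with probabilities $w$ and then a graph from that environment's law given $Y$. Put
$$C=\big(p^{\{1\}}_{\mu_e}(x_1),\,U\big),\qquad S=(e',x_2').$$
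Here $U$ is independent and uniform on $\mathbb Z_N$, and $N$ is the number of values of $S$. These pieces are independent given $Y$. Since the label distribution is common, their strengths are the $w$-averages of the original strengths. By convexity, this environment is in $R_1$.

Enumerate the values of $S$ by a bijection $c$ onto $\mathbb Z_N$. For each $\omega\in\mathbb Z_N$, rename $S$ as $(h_{e'}(x_2'),\,c(S)+\omega)$. With equal weights these environments form a fixed-law family.

In its pooled law the slots are $(a,U)$ and $(b,U')$, where $U,U'$ are independent uniform noise. The forecasts $a,b$ are independent given $Y$, and their joint laws with $Y$ are $A$ and $B$. The mirror family exchanges $A$ and $B$. Changing one slot at a time shows that the two pooled laws are within $2\,\mathrm{TV}(A,B)$. Taking the infimum gives $D^\circ\le2\lambda$. ∎

### B.8 Proof of Proposition 5.2

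The possible true forecasts are the uniform vector $u$, the point masses $e_i$, and the vectors $\bar e_i=(\mathbf 1-e_i)/2$. Say that $e_i$ and $\bar e_i$ have type $i$, and treat any other forecast as $u$.

Define an antisymmetric function $\chi$ as follows. Put $\chi(a,b)=1$ if the type of $b$ is the type of $a$ plus one, or if $b=u\ne a$. Put $\chi=-1$ on the reversed pairs, and $\chi=0$ otherwise. Let
$$\psi(y,a,b)=3\cdot\mathbf 1\{b_y=0\}-3\cdot\mathbf 1\{a_y=0\}+\chi(a,b)\,\mathbf 1\{a_yb_y>0\}.$$
This function is antisymmetric in $(a,b)$ and takes values in $[-3,3]$. A true forecast never has $a_Y=0$.

Suppose first that neither piece is erased, so that $a$ has type $i$. With probability $1/3$ the rival learns that $Y=i+1$, and the payoff is at least $-1$. Otherwise $Y$ is uniform on $\{i,i+2\}$ given $S$, and there are two cases.

- A report of type $i$ or $i+2$ assigns zero probability to exactly one of these two labels. Its expected payoff is at least $(3-1)/2=1$.
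- Every other report has payoff at least $1$.

The expected payoff is thus at least $-\frac13+\frac23=\frac13$. The same bound holds when only $S$ is erased, since the rival then uses a constant strategy. When $C$ is erased, the payoff is at least $-1$.

Overall the expectation is at least $0.9/3-0.1=1/5$. By antisymmetry, $\psi/3$ has margin $1/15$. Theorem 4.2 and Proposition 4.3 give the first claim.

For the second, name each motif by the label it asks about and its report, possibly erased. Pool the three values of $i$ equally. Take slot 1 invariant with $(s,t)=(0.1,0)$, or slot 2 invariant with $(s,t)=(0,0.1)$. In both families each slot asks about a uniformly chosen label, slot 1 is erased with probability $0.1$, and slot 2 is never erased. The two marginal laws therefore agree between the families. ∎

### B.9 Proof of Proposition 5.3

The pooled posterior at $x$ is a convex combination of the environments' posteriors at $x$. It therefore lies in $H_{p(x_1)}$. If the sets $H_a$ are disjoint, it determines $p(x_1)$.

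Conversely, suppose $\eta\in H_a\cap H_{a'}$ with $a\ne a'$. Write $\eta=\sum_j\lambda_j\,\mu_j(Y=\cdot\mid X=x^j)$, where $\lambda_j>0$ and each $x^j_1$ has forecast $a$ in $\mu_j$. Rename these environments so that all the $x^j$ become one graph $x$ and no other motif is shared. Weights proportional to $\lambda_j/\mu_j(X=x^j)$ give a family whose pooled posterior at $x$ is $\eta$.

Repeat the construction for $a'$ on disjoint motifs, obtaining a graph $x'$. Mix the two families so that $x$ and $x'$ have equal probability. Exchanging the values $F(x)$ and $F(x')$ now preserves the observed law but exchanges the required outputs $a$ and $a'$. No learner is correct in both cases.

Finally, if $a$ occurs as a forecast, averaging over the second slot shows that $a\in H_a$. When every $a\in\Delta$ occurs, disjointness is therefore equivalent to $H_a=\{a\}$ for all $a$. This is the condition $Y\perp S\mid C$ throughout $R_1$. ∎
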